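\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.}\ \ }{\hfill$\Box$\par\bigskip}

\begin{document}
\title{Sharp Dominance Conditions for Truncated Beta Priors in Binomial Estimation and Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binomial probability is known to be at most $c$. We ask when truncating a ${\rm Beta}(a,b)$ prior at $c$ uniformly improves the Bayes estimator under the entropy loss. The known sufficient conditions require $c$ to be at most of order $1/n$. We first show that, for $b\ge1/3$, domination is equivalent to one inequality at the endpoint. We then give a closed-form sufficient condition, under which the Bayesian predictive densities are improved as well. For the Jeffreys prior it is $c\le n/(n+16)$. An expansion of the risk difference shows that the condition is asymptotically sharp: for $a,b>1/2$ the dominance threshold converges to $(a-1/2)/(a+b-1)$, and we find its term of order $n^{-1/2}$. In the Poisson case, truncating the prior $\lambda^{a-1}$ is shown to be an improvement for every upper bound if and only if $a\ge1/2$.
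\end{abstract}

\section{Introduction}
A natural way to use a parametric restriction is to truncate the prior, and many authors have asked whether this lowers the frequentist risk. Hartigan (2004) showed that it does for the uniform prior and a normal mean in a convex set. Fourdrinier et al. (2011) and Kubokawa et al. (2013) studied predictive densities under the Kullback--Leibler (KL) divergence in normal, location and scale models. Other aspects of restricted binomial and exponential family problems were investigated by Perron (2003) and by Marchand, Rancourt and Strawderman (2021).

For discrete distributions, truncation can increase the risk. Hamura and Kubokawa (2019, 2020) found dominance conditions in the negative binomial and Poisson models. The work closest to ours is Hamura (2021), who treated $X\sim{\rm Bin}(n,p)$ with $p\in(0,c]$. He compared the Bayes estimator $\hat p$ for the prior $p^{a-1}(1-p)^{b-1}$ with the Bayes estimator $\hat p_c$ for its truncation to $(0,c]$. His Theorem 3.1 bounds the risk difference and gives domination for small $c$, and his Theorem 3.2 shows that $c<(n+a)/(n+a+b)$ is necessary. We know of no later improvement of these results. They are far apart: as we check in Section \ref{subsec:earlier}, the first can establish domination only if
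\begin{align}
c<\frac{a(a+1)}{n+a+b}. \label{eq:old}
\end{align}
Thus, for fixed $c$ and large $n$, neither theorem applies.

In this paper, we show that the comparison is governed by the sign of
\begin{align*}
\kappa(c)=(a-1/2)(1-c)-(b-1/2)c .
\end{align*}
Our results are the following.
\begin{itemize}
\item For $b\ge1/3$ and every $n$, $\hat p_c$ dominates $\hat p$ if and only if it is no worse at $p=c$.
\item For $a,b\ge1/2$, there is an explicit finite-sample sufficient condition. It is $c\le n/(n+16)$ for the Jeffreys prior, where (\ref{eq:old}) requires $c<3/\{4(n+1)\}$. It allows $c$ up to $1/2-O(n^{-1/2})$ for the uniform prior, where (\ref{eq:old}) requires $c<2/(n+2)$.
\item For all $a,b>0$, there is a constant $C$ such that domination holds if $\sqrt{nc(1-c)}\,\kappa(c)\ge C$ and fails if $\sqrt{nc(1-c)}\,\kappa(c)\le-C$.
\end{itemize}

Section \ref{sec:pre} collects notation and properties of the estimators. The finite-sample results are in Section \ref{sec:finite}, and their sharpness is the subject of Section \ref{sec:large}. Section \ref{sec:Po} deals with the Poisson case, and Section \ref{sec:num} compares the conditions numerically. Proofs of the lemmas are deferred to the Appendix.

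\section{Preliminaries}
\label{sec:pre}
Throughout, $n\ge1$, $a,b>0$ and $0<c<1$. We put $q=1-c$, $N=n+a+b$ and $s=a+b-1$. The ${\rm Bin}(n,p)$ probability function is $f(x|n,p)$, and $f_n(x)=f(x|n,c)$.

\subsection{Point estimation and prediction}
\label{subsec:pred}
The entropy loss is $L(d,p)=p\log(p/d)+(1-p)\log\{(1-p)/(1-d)\}$, and the Bayes estimators are posterior means. In particular, $\hat p=(X+a)/N$. Let
\begin{align*}
\Delta(p)=E_p[L(\hat p_c,p)-L(\hat p,p)].
\end{align*}
We say that $\hat p_c$ dominates $\hat p$ if $\Delta\le0$ on $(0,c]$, with strict inequality somewhere.

Theorem 2.1 of Hamura (2021) states that the KL risk of the Bayesian predictive density of an independent ${\rm Bin}(l,p)$ variable is the sum of the entropy risks of the Bayes estimators for the sample sizes $n,\dots,n+l-1$. Results on $\Delta$ therefore transfer to prediction.

\subsection{The truncated Bayes estimator}
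For all integers $x\ge0$, including $x>n$, let $\alpha_x=x+a$, $\beta_x=n-x+b$ and
\begin{gather*}
H_x=\Big\{\int_0^1\frac{t^{\alpha_x-1}}{(q+ct)^{N+1}}dt\Big\}^{-1},\qquad D_x=H_{x+1}-H_x,\qquad \theta_x=\frac{D_x}{H_x+H_{x+1}},\\
m_x=H_x+c\beta_x-q\alpha_x,\qquad w_x=c+H_x/N .
\end{gather*}
These definitions give
\begin{align*}
m_{x+1}=m_x+D_x-1,\qquad Nw_x=\alpha_x+m_x,\qquad N(1-w_x)=\beta_x-m_x .
\end{align*}
Let $\delta_x$ be the value of $\hat p_c$ at $X=x$.

\begin{lem}
\label{lem:H}
Parts {\rm(i)} and {\rm(ii)} hold for all $x\ge0$, and parts {\rm(iii)} and {\rm(iv)} for $0\le x\le n$.
\begin{itemize}
\item[{\rm(i)}] $0<D_x<1$, and both $\theta_x$ and $m_x+c$ are positive and strictly decreasing in $x$.
\item[{\rm(ii)}] $m_xH_{x+1}=c\beta_xD_x$ and $(m_x+D_x)H_x=q\alpha_xD_x$.
\item[{\rm(iii)}] $0<m_x<c\beta_x$, $H_x<q\alpha_x$, $w_x<1$ and $q/(1-w_x)\le1+(H_x+1)/\beta_x$.
\item[{\rm(iv)}] $\delta_x=cH_x/(cH_x+qH_{x+1})$, which increases with $x$. Moreover, $w_{x+1}\delta_x=c\alpha_x/N$ and $(1-w_x)(1-\delta_x)=q\beta_x/N$.
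\end{itemize}
\end{lem}

The identities in (ii) and (iv) and the bound $D_x\le1$ are essentially in Section 3 of Hamura (2021). By (iv),
\begin{align}
\Delta(p)=\sum_{x=0}^nf(x|n,p)\Big\{p\log\frac{w_{x+1}}{c}-(1-p)\log\frac{q}{1-w_x}\Big\}. \label{eq:Delta}
\end{align}

\subsection{The range of the earlier condition}
\label{subsec:earlier}
Theorem 3.1 of Hamura (2021) bounds a positive multiple of $\Delta(p)$ from above. At $p=c$ the bound is
\begin{align*}
q\log\Big(1-\frac{K}{qN}\Big)+c\log\Big(1+\frac{1+K}{cN}\Big),\qquad \frac1K=\int_0^1\frac{t^{a-1}dt}{(q+ct)^{a+b+1}}>\int_0^1\frac{t^{a-1}dt}{(q+ct)^{a+1}}=\frac1{qa}.
\end{align*}
Since $\log(1+y)\ge y/(1+y)$, it is at least $\{cqN-K(1+K)\}/\{(qN-K)(cN+1+K)\}$. This is positive whenever $cN\ge a(a+1)$, which explains (\ref{eq:old}).

\section{The Finite-Sample Case}
\label{sec:finite}
In this section, we reduce the problem to the sign of $\Delta(c)$, derive an identity for $\Delta(c)$, and deduce an explicit dominance condition.

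\subsection{A necessary and sufficient condition for domination}
The reduction uses a sign change argument (Karlin (1968)), a technique applied to restricted parameters by Casella and Strawderman (1981).

\begin{thm}
\label{thm:iff}
There is a constant $C_0=C_0(a,b)$ with the following property. Suppose that $b\ge1/3$ or that $nq\ge C_0$. Then $\hat p_c$ dominates $\hat p$ if and only if $\Delta(c)\le0$. In that case, $\Delta(p)<0$ for all $0<p<c$.
\end{thm}

\begin{pf}
By (\ref{eq:Delta}), $(n+1)\Delta(p)=\sum_{x=0}^{n+1}f(x|n+1,p)e_x$, where
\begin{align*}
e_x=x\log\frac{w_x}{c}-(n+1-x)\log\frac{q}{1-w_x}
\end{align*}
and the second term is omitted for $x=n+1$. Clearly $e_0<0<e_{n+1}$. For $1\le x\le n$, the ratio of the first term to the second is
\begin{align}
\frac{x}{w_x}\cdot\frac{\sqrt{1-w_x}}{n+1-x}\cdot\frac{w_x\log(w_x/c)}{w_x-c}\cdot\frac{w_x-c}{\sqrt{1-w_x}\log\{q/(1-w_x)\}}. \label{eq:ratio}
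\end{align}
The first factor is $Nx/(x+a+m_x)$, which increases with $x$. The third is $t/(1-e^{-t})$ with $w_x=ce^t$, and the fourth is $\sqrt q\,(\sinh t)/t$ with $1-w_x=qe^{-2t}$. Both increase with $x$. With $j=n-x$, the square of the second factor is
\begin{align*}
\frac{q}{N(1-\delta_x)}\cdot\frac{j+b}{(j+1)^2}.
\end{align*}
The sequence $(j+b)/(j+1)^2$ decreases for $j\ge1$, and it is nonincreasing for $j\ge0$ if $b\ge1/3$. Hence (\ref{eq:ratio}) increases on $1\le x\le n-1$, and on $1\le x\le n$ if $b\ge1/3$. For any $b$, Lemma \ref{lem:H}(iii) gives $H_n>nq-b$ and
\begin{align*}
e_n\ge\frac{H_n}{1+a+b}-\log\Big(1+\frac{H_n+1}{b}\Big),
\end{align*}
so that $e_n>0$ when $nq$ is at least some $C_0(a,b)$.

Under either assumption, there is therefore an integer $0\le x_0\le n$ such that $e_x\le0$ for $x\le x_0$ and $e_x>0$ for $x>x_0$. Then
\begin{align*}
\frac{(n+1)\Delta(p)}{p^{x_0}(1-p)^{n+1-x_0}}=\sum_{x=0}^{n+1}\binom{n+1}{x}e_x\Big(\frac{p}{1-p}\Big)^{x-x_0}
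\end{align*}
is strictly increasing in $p$, and the theorem follows.
\end{pf}

\subsection{An identity for the risk difference}
For a normal mean on a half-line and the uniform prior, integration by parts shows that the risk difference vanishes at the endpoint (see Hartigan (2004)). We now carry out the corresponding cancellation in the binomial case and keep the remainder exactly.

For $0\le x\le n$, let
\begin{align}
k_x=L(w_x,c)=\int_c^{w_x}\frac{y-c}{y(1-y)}dy=\frac{H_x^2}{N^2}\int_0^1\frac{t\,dt}{(c+tH_x/N)(q-tH_x/N)}, \label{eq:k}
\end{align}
and let $k_{n+1}=k_n$. Put $\bar w_x=(w_x+w_{x+1})/2$, $Q_x=cq/(\bar w_x-c)$ and
\begin{align*}
\varepsilon_x=Q_x\int_{w_x}^{w_{x+1}}\frac{\bar w_x-y}{y(1-y)}dy\quad(0\le x<n),\qquad \varepsilon_n=c\log\frac{w_{n+1}}{w_n}.
\end{align*}
Next, let
\begin{align}
G_x=m_x+c+q(2\alpha_x-1)=H_x+c\beta_x+q\alpha_x+c-q. \label{eq:G}
\end{align}
Then $G_x>0$ for $x\ge1$. Also $G_0>0$ if $a\ge1/2$ or $ncq\ge1$. When $G_0>0$, we define $\theta_{-1}=(m_0+1)/G_0$ and, for $0\le x\le n+1$,
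\begin{align*}
u_x=\frac{x}{n+1},\quad \zeta_x=1-c\theta_x+q\theta_{x-1},\quad \omega_x=\frac{k_x\zeta_x}{H_x},\quad \gamma_x=\frac{k_x(m_x+c)(\theta_{x-1}-\theta_x)}{2H_x}.
\end{align*}

\begin{prp}
\label{prp:id}
Suppose that $G_0>0$. Then
\begin{align}
\Delta(c)=-\sum_{x=0}^{n+1}f_{n+1}(x)\{\omega_x\kappa(u_x)+\gamma_x\}+\sum_{x=0}^nf_n(x)\varepsilon_x. \label{eq:id}
\end{align}
All $\omega_x$ and $\gamma_x$ are positive, and for $0\le x\le n$,
\begin{align}
\theta_{x-1}-\theta_x=\frac{2\{(c\beta_x-m_x)(1-D_x)+qm_x\}}{G_x(2c\beta_x-m_x)}\in\Big[\frac{2q\theta_x}{G_x},\frac{2}{G_x}\Big]. \label{eq:dtheta}
\end{align}
\end{prp}

\begin{pf}
We have $c\log(w_{x+1}/w_x)=(Q_x-c)(k_{x+1}-k_x)+\varepsilon_x$. For $x=n$ this holds by definition. For $x<n$, divide $c(1-y)=(Q_x-c)(y-c)+Q_x(\bar w_x-y)$ by $y(1-y)$ and integrate. At $p=c$, the expression in braces in (\ref{eq:Delta}) is therefore
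\begin{align*}
c\log(w_{x+1}/w_x)-k_x=(Q_x-c)k_{x+1}-(Q_x+q)k_x+\varepsilon_x.
\end{align*}
Now $cf_n(x-1)=u_xf_{n+1}(x)$ and $qf_n(x)=(1-u_x)f_{n+1}(x)$. Also $Q_xH_x=Ncq(1-\theta_x)$ and $Q_xH_{x+1}=Ncq(1+\theta_x)$. Thus, after summation, the coefficient of $k_x$ is $-f_{n+1}(x)S_x/H_x$, where
\begin{align*}
S_x=N\{w_x-u_x-(1-u_x)c\theta_x-u_xq\theta_{x-1}\}.
\end{align*}
By Lemma \ref{lem:H}(ii) and the definition of $\theta_{-1}$, for all $x\ge0$,
\begin{align}
2c\beta_x\theta_x=m_x(1+\theta_x),\qquad 2q(\alpha_x-1)\theta_{x-1}=(m_x+1)(1-\theta_{x-1}). \label{eq:theta}
\end{align}
Since $Nu_x=\alpha_x-1/2-\kappa(u_x)$ and $N(1-u_x)=\beta_x+1/2+\kappa(u_x)$, we obtain
\begin{align*}
S_x&=\zeta_x\kappa(u_x)+m_x+\frac12-\frac{m_x(1+\theta_x)+c\theta_x}{2}-\frac{(m_x+1)(1-\theta_{x-1})+q\theta_{x-1}}{2}\\
&=\zeta_x\kappa(u_x)+\frac{(m_x+c)(\theta_{x-1}-\theta_x)}{2}.
\end{align*}
This gives (\ref{eq:id}).

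For $0\le x\le n$, (\ref{eq:theta}) says that $\theta_x=m_x/(2c\beta_x-m_x)$ and $\theta_{x-1}=(m_x+1)/G_x$. Using $c\beta_x-m_x=q\alpha_x-H_x$, we find
\begin{align*}
G_x(2c\beta_x-m_x)(\theta_{x-1}-\theta_x)=2(c\beta_x-m_x-m_xH_x+qm_x).
\end{align*}
Here $m_xH_x=(c\beta_x-m_x)D_x$, which gives the equality in (\ref{eq:dtheta}). The two bounds and the positivity assertions follow from parts (i) and (iii) of Lemma \ref{lem:H}.
\end{pf}

The remainders $\varepsilon_x$ are controlled as follows. If $0<y_1<y_2$ have midpoint $\bar y$, then
\begin{align}
\frac{(y_2-y_1)^3}{12\bar y^2}\le T(y_1,y_2):=\int_{y_1}^{y_2}\frac{\bar y-y}{y}dy\le\frac{(y_2-y_1)^3}{12y_1y_2}, \label{eq:T}
\end{align}
because $T(y_1,y_2)=(y_2-y_1)\sum_{i\ge1}t^{2i}/(2i+1)$ with $t=(y_2-y_1)/(y_2+y_1)$. For $x<n$, we have $\varepsilon_x=\varepsilon_x^+-\varepsilon_x^-$ with the positive terms $\varepsilon_x^+=Q_xT(w_x,w_{x+1})$ and $\varepsilon_x^-=Q_xT(1-w_{x+1},1-w_x)$. Since $Q_xD_x=2Ncq\theta_x$ and $Nw_n>n+a$,
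\begin{align}
\varepsilon_x^+\le\frac{cq\theta_xD_x^2}{6N^2w_xw_{x+1}},\qquad \varepsilon_x^-\le\frac{cq\theta_x}{6N^2(1-w_{x+1})^2},\qquad 0<\varepsilon_n\le\frac{c}{n+a}. \label{eq:eps}
\end{align}

\subsection{An explicit condition for domination}
The next theorem is our main finite-sample result. We discuss it before giving the proof.

\begin{thm}
\label{thm:main}
Let $a,b\ge1/2$. Suppose that
\begin{align}
n(1-c)\ge4(2b+1)^2c \label{eq:c1}
\end{align}
and that
\begin{align}
(a+b-1)\big\{(n+5)c+\sqrt{3(n+5)c(1-c)}\big\}\le(a-1/2)(n+1). \label{eq:c2}
\end{align}
Then $\Delta(p)<0$ for every $p\in(0,c]$. Furthermore, for every $l\ge1$, truncation of the prior strictly lowers the KL risk of the Bayesian predictive density of a ${\rm Bin}(l,p)$ variable at every $p\in(0,c]$.
\end{thm}

For fixed $c$ with $\kappa(c)>0$, both conditions hold for all large $n$. For the Jeffreys prior, (\ref{eq:c2}) is automatic. Together with the necessary condition of Hamura (2021) quoted in the Introduction, this gives the following.

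\begin{cor}
Let $a=b=1/2$. For every $n\ge1$, $\hat p_c$ dominates $\hat p$ if $1-c\ge16/(n+16)$, and does not if $1-c\le1/\{2(n+1)\}$.
\end{cor}

Three lemmas are needed. The first shows that the remainders in (\ref{eq:id}) are absorbed by the terms $\gamma_x$. The other two are used to bound the sum involving $\kappa$.

\begin{lem}
\label{lem:rem}
Suppose that $a,b\ge1/2$ and that (\ref{eq:c1}) holds. Then
\begin{itemize}
\item[{\rm(i)}] $f_n(x)\varepsilon_x^+\le f_{n+1}(x)\gamma_x$ for $0\le x\le n-1$;
\item[{\rm(ii)}] $f_n(n)\varepsilon_n\le f_n(n-1)\varepsilon_{n-1}^-$.
\end{itemize}
\end{lem}

\begin{lem}
\label{lem:weight}
If $a,b\ge1/2$, then $\rho_x=f_{n+1}(x)\omega_x/\{f_{n+5}(x)H_x\}$ is nonincreasing on $0\le x\le n+1$.
\end{lem}

\begin{lem}
\label{lem:moment}
Let $Y\sim{\rm Bin}(\nu,c)$ and $g(y)=\max(y-\nu c+1/2,0)$. Then
\begin{align*}
E[Yg(Y)]\le\big(\nu c+\sqrt{3\nu cq}\big)E[g(Y)].
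\end{align*}
\end{lem}

\begin{pf}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prp:id} and Lemma \ref{lem:rem},
\begin{align*}
\Delta(c)<-\Omega,\qquad \Omega=\sum_{x=0}^{n+1}f_{n+1}(x)\omega_x\kappa(u_x).
\end{align*}
We claim that $\Omega\ge0$. If $b=1/2$, this is clear because $\kappa\ge0$ on $[0,1]$.

Let $b>1/2$. Then $s>0$ and $\kappa(u_x)=s(x^*-x)/(n+1)$, where $x^*=(n+1)(a-1/2)/s<n+1$. Take $\nu=n+5$ in Lemma \ref{lem:moment}, and put $\rho_x=0$ for $x>n+1$. Condition (\ref{eq:c2}) says that $x^*\ge\nu c+\sqrt{3\nu cq}$, and it implies $\kappa(c)\ge0$. By the definition of $m_x$,
\begin{align*}
H_x=(x-\nu c+1/2)+\{(m_x+c)+\kappa(c)+3c\},
\end{align*}
and the term in braces is positive and decreasing in $x$. With Lemma \ref{lem:weight}, this shows that $\rho_xH_x/g(x)$ is nonincreasing on the set where $g(x)>0$. Let $K\ge0$ be its value at the smallest integer exceeding $x^*$. Then $\rho_xH_x\ge Kg(x)$ for $x\le x^*$, and the reverse inequality holds for $x>x^*$. Hence, by Lemma \ref{lem:moment},
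\begin{align*}
\frac{n+1}{s}\,\Omega=E[\rho_YH_Y(x^*-Y)]\ge K\,E[g(Y)(x^*-Y)]\ge0.
\end{align*}

Thus $\Delta(c)<0$, and Theorem \ref{thm:iff} extends the inequality to all $p\in(0,c]$. Conditions (\ref{eq:c1}) and (\ref{eq:c2}) remain true when $n$ is increased, since $(n+5)/(n+1)$ and $\sqrt{n+5}/(n+1)$ decrease. The assertion on prediction now follows from Section \ref{subsec:pred}.
\end{pf}

\section{The Large-Sample Case}
\label{sec:large}
In this section, $a,b>0$ are arbitrary and fixed, and $\sigma^2=ncq$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\eta(z)=\phi(z)/\{1-\Phi(z)\}$. With $Z\sim{\rm N}(0,1)$, define the positive constants
\begin{align*}
A_1=E[\eta(Z)]\approx0.903,\qquad A_2=E[\eta'(Z)]\approx0.596.
\end{align*}

\begin{thm}
\label{thm:exp}
As $\sigma\to\infty$, uniformly in $n$ and $c$,
\begin{align}
-2n\sigma^2\Delta(c)=\{A_1+o(1)\}\sigma\kappa(c)+A_2\Big(\frac1{12}-scq\Big)+o(1). \label{eq:exp}
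\end{align}
\end{thm}

The function $\kappa(p)/\{p(1-p)\}$ is the logarithmic derivative of the ratio of the beta prior to the Jeffreys prior. The leading term thus vanishes for the Jeffreys prior, in agreement with its probability matching property (Welch and Peers (1963)). The term $A_2/12$ then decides the comparison in favor of truncation.

\begin{cor}
\label{cor:sign}
{\rm(i)} There is a constant $C=C(a,b)$ such that, for all $n$ and $c$, $\hat p_c$ dominates $\hat p$ if $\sigma\kappa(c)\ge C$ and does not if $\sigma\kappa(c)\le-C$.

{\rm(ii)} Fix $c$ with $\kappa(c)=0$. For all large $n$, $\hat p_c$ dominates $\hat p$ if $12scq<1$ and does not if $12scq>1$.
\end{cor}

\begin{pf}
Since $\kappa$ is bounded, a large value of $\sigma|\kappa(c)|$ forces $\sigma$, and hence $nq$, to be large. Both parts now follow from Theorems \ref{thm:iff} and \ref{thm:exp}.
\end{pf}

Theorem \ref{thm:main} is therefore asymptotically sharp. For $a,b\ge1/2$, it eventually covers each fixed $c$ with $\kappa(c)>0$, and domination eventually fails for each fixed $c$ with $\kappa(c)<0$. The transition can be located more precisely.

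\begin{cor}
\label{cor:threshold}
Let $a,b>1/2$ and $p_0=(a-1/2)/(a+b-1)$. Let $c_n$ be the supremum of those $c'$ such that $\hat p_c$ dominates $\hat p$ for all $c\in(0,c']$. Then
\begin{align*}
c_n=p_0-\frac{t^*}{\sqrt n}+o(n^{-1/2}),\qquad t^*=\frac{A_2}{A_1}\Big\{1-\frac{1}{12sp_0(1-p_0)}\Big\}\sqrt{p_0(1-p_0)}.
\end{align*}
\end{cor}

\begin{pf}
For large $n$, Theorem \ref{thm:main} covers all $c\le p_0/2$. For $c=p_0-t/\sqrt n\ge p_0/2$ with $t\ge t^*-1$, the product $cq$ is bounded away from zero, and the right-hand side of (\ref{eq:exp}) is
\begin{align*}
\{A_1+o(1)\}st\sqrt{cq}+A_2(1/12-scq)+o(1).
\end{align*}
For large $n$, this is positive when $t$ exceeds a fixed constant. For bounded $t$, it converges uniformly to $A_1s\sqrt{p_0(1-p_0)}\,(t-t^*)$. The result follows from Theorem \ref{thm:iff}.
\end{pf}

For the uniform prior, $p_0=1/2$ and $t^*=A_2/(3A_1)\approx0.22$.

We turn to the proof of Theorem \ref{thm:exp}. Because the cancellation has already been carried out in (\ref{eq:id}), first-order approximations of its terms suffice. Let $z_x=\{x-(n+1)c\}/\sigma$.

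\begin{lem}
\label{lem:limit}
{\rm(i)} As $\sigma\to\infty$, uniformly for $z_x$ in a bounded set,
\begin{align*}
2N\sigma\omega_x=\eta(z_x)+o(1),\qquad 8N\sigma^2\gamma_x=\eta'(z_x)\{1-\eta'(z_x)\}+o(1).
\end{align*}
{\rm(ii)} There is a constant $C=C(a,b)$ such that, for $\sigma\ge2$, each of $N\sigma\omega_x$, $N\sigma^2\gamma_x$ and $N\sigma^3|\varepsilon_x|$ is at most $C(1+|z_x|)^C$ for all $x$ for which it is defined.
\end{lem}

\begin{pf}[Proof of Theorem \ref{thm:exp}]
Take any sequence of pairs $(n,c)$ with $\sigma\to\infty$. Under either $f_n$ or $f_{n+1}$, the variable $z_x$ converges in law to $Z$. All its moments stay bounded, since its cumulant of order $r\ge2$ is $O(\sigma^{2-r})$. We have $\kappa(u_x)=\kappa(c)-s\sigma z_x/(n+1)$. Hence (\ref{eq:id}), Lemma \ref{lem:limit} and uniform integrability give
\begin{align*}
-2N\sigma^2\Delta(c)=\{A_1+o(1)\}\sigma\kappa(c)-scq\,E[Z\eta(Z)]+\tfrac14E[\eta'(Z)-\eta'(Z)^2]+o(1).
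\end{align*}
From $\eta'=\eta(\eta-z)$, we get $\eta^2=\eta'+z\eta$ and $(\eta\eta')'-z\eta\eta'=3(\eta')^2-\eta^2$. Stein's identity then yields $E[Z\eta(Z)]=A_2$, $E[\eta(Z)^2]=2A_2$ and $E[\eta'(Z)^2]=2A_2/3$. Since $N/n\to1$, (\ref{eq:exp}) follows.
\end{pf}

\section{The Poisson Case}
\label{sec:Po}
Let $\widetilde X\sim{\rm Po}(r\lambda)$ with known $r>0$ and $\lambda\in(0,\bar\lambda]$, and let the loss be $d-\lambda-\lambda\log(d/\lambda)$. This problem was studied by Hamura and Kubokawa (2020). Write $\hat\lambda$ and $\hat\lambda_{\bar\lambda}$ for the posterior means under the prior $\lambda^{a-1}$ and its truncation to $(0,\bar\lambda]$. The proof below makes rigorous, for these priors, the passage to the limit sketched in Section 5 of Hamura (2021).

\begin{thm}
If $a\ge1/2$, then $\hat\lambda_{\bar\lambda}$ dominates $\hat\lambda$ for all $r,\bar\lambda>0$. If $0<a<1/2$, it fails to do so whenever $r\bar\lambda$ is sufficiently large.
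\end{thm}

\begin{pf}
By rescaling, we may assume $r=1$. Take $b=1/2$, $c=\bar\lambda/n$ and $p=\lambda/n$, and let $n\to\infty$. For fixed $x$, $n\delta_x$ and $n\alpha_x/N$ converge to the two Poisson estimates. Hence $n$ times the binomial loss difference converges to the Poisson loss difference. By (\ref{eq:Delta}) and Lemma \ref{lem:H}, its absolute value is at most
\begin{align*}
H_{x+1}+N\log(N/\beta_x)\le\alpha_x+1+\alpha_x(1+2\alpha_x).
\end{align*}
Since $f(x|n,p)\le\lambda^x/x!$, dominated convergence shows that $n\Delta(\lambda/n)$ tends to the Poisson risk difference $\widetilde\Delta(\lambda)$.

If $a\ge1/2$, then (\ref{eq:c1}) and (\ref{eq:c2}) hold for large $n$, so $\widetilde\Delta\le0$ on $(0,\bar\lambda]$. As $\lambda\to0$, $\widetilde\Delta(\lambda)$ tends to the value of $\hat\lambda_{\bar\lambda}-\hat\lambda$ at $\widetilde X=0$, which is negative.

If $a<1/2$, then $\sigma^2\to\bar\lambda$ and $\kappa(c)\to a-1/2<0$. When $\bar\lambda$ is large enough, Theorem \ref{thm:exp} gives $2n\sigma^2\Delta(c)\ge1$ for all large $n$. Hence $\widetilde\Delta(\bar\lambda)\ge1/(2\bar\lambda)>0$.
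\end{pf}

\section{Numerical Comparison}
\label{sec:num}
The table compares the ceiling (\ref{eq:old}) on the earlier condition, rounded up, with the largest $c$ allowed by Theorem \ref{thm:main}, rounded down.
\begin{center}
\begin{tabular}{llcccc}
\hline
Prior & Bound & $n=10$ & $n=100$ & $n=1000$ & $n\to\infty$\\
\hline
Jeffreys & (\ref{eq:old}) & 0.069 & 0.008 & 0.001 & 0\\
 & Theorem \ref{thm:main} & 0.384 & 0.862 & 0.984 & 1\\
Uniform & (\ref{eq:old}) & 0.167 & 0.020 & 0.002 & 0\\
 & Theorem \ref{thm:main} & 0.190 & 0.398 & 0.470 & $1/2$\\
\hline
\end{tabular}
\end{center}
The limits $1$ and $1/2$ cannot be improved. We have not optimized the constants in (\ref{eq:c1}) and (\ref{eq:c2}), and for small $n$ the bound of Hamura (2021) may cover values of $c$ that they miss. When $b\ge1/3$, Theorem \ref{thm:iff} settles every such case by a single sum of $n+1$ terms. We have not determined whether that theorem remains true when $b<1/3$ and $nq$ is small.

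\section{Appendix}

\begin{pf}[Proof of Lemma \ref{lem:H}]
Let $E_x$ denote expectation under the density $H_xt^{\alpha_x-1}(q+ct)^{-N-1}$ on $(0,1)$. These densities have strictly increasing likelihood ratios, so the expectation of a bounded, strictly increasing function strictly increases with $x$. Now $H_x/H_{x+1}=E_x[t]\in(0,1)$. Hence $D_x>0$, and $\theta_x=(1-E_x[t])/(1+E_x[t])$ decreases. Integrating the derivative of $t^{\alpha_x}(q+ct)^{-N-1}$ over $(0,1)$ gives $H_x=\alpha_x-(N+1)E_x[ct/(q+ct)]$, that is,
\begin{align*}
m_x+c=(N+1)E_x\Big[c-\frac{ct}{q+ct}\Big].
\end{align*}
This is positive and decreasing, so $D_x=1+m_{x+1}-m_x<1$. Part (i) follows.

The derivative of $t^{\alpha_x}(q+ct)^{-N}$ is $(q\alpha_xt^{\alpha_x-1}-c\beta_xt^{\alpha_x})(q+ct)^{-N-1}$. Integrating it gives
\begin{align}
q\alpha_xH_{x+1}-c\beta_xH_x=H_xH_{x+1}, \label{eq:rec}
\end{align}
and both identities in (ii) are rearrangements of (\ref{eq:rec}).

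For $x\le n$, we have $\beta_x>0$. Thus $m_x=c\beta_xD_x/(H_x+D_x)$ lies in $(0,c\beta_x)$ and is at most $\beta_x/(H_x+1)$. Part (iii) follows, because $q\alpha_x-H_x=c\beta_x-m_x$, $N(1-w_x)=\beta_x-m_x$ and $q/(1-w_x)=1+H_x/(\beta_x-m_x)$.

For (iv), substitute $p=ct/(q+ct)$. The truncated posterior density becomes proportional to $t^{\alpha_x-1}(q+ct)^{-N}$ on $(0,1)$. Therefore $\delta_x=cE_x[t]/(q+cE_x[t])$, which is the stated expression and increases with $x$. The remaining identities follow from it and (\ref{eq:rec}).
\end{pf}

\begin{pf}[Proof of Lemma \ref{lem:rem}]
For part (i), fix $x\le n-1$. We drop the subscript $x$ and write $+$ for the subscript $x+1$. By (\ref{eq:k}), $k\ge H^2/(2N^2wq)$, and so (\ref{eq:dtheta}) gives $\gamma\ge H(m+c)\theta/(2N^2wG)$. By (\ref{eq:eps}),
\begin{align*}
R:=\frac{f_n(x)\varepsilon_x^+}{f_{n+1}(x)\gamma_x}\le\frac{(1-u)cD^2G}{3w_+H(m+c)}.
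\end{align*}
Lemma \ref{lem:H}(iv) gives $w_+H=\alpha(cH+qH_+)/N$. Lemma \ref{lem:H}(ii) and $D<1$ give
\begin{align*}
H(m+c)&=D(q\alpha-H)+cH\ge qD(\alpha-H),\\
H_+(m+c)&=c\beta D+c(H+D)\ge cD(\beta+H+1).
\end{align*}
Hence $(cH+qH_+)(m+c)\ge cqD(N+1)$ and
\begin{align}
R\le\frac{(1-u)DG}{3q\alpha(1+1/N)}. \label{eq:R}
\end{align}

We next bound $DG$. Since $x+1\le n$, we have $m_+>0$. Applying Lemma \ref{lem:H}(ii) at $x$ and at $x+1$,
\begin{align*}
D(H+c\beta)\le D(H_++c\beta)=H_+(m_++1)\le H_+(m_+/D_++1)=q(\alpha+1).
\end{align*}
In particular, $Dc\le q(\alpha+1)/\beta$. Let $\tau=1-1/(2n)$. Condition (\ref{eq:c1}) implies $nq\ge c$, so $c-q/2\le c\tau$. Writing $G=(H+c\beta)+q(\alpha-1/2)+(c-q/2)$, we obtain
\begin{align}
DG\le q\{2\alpha+1/2+(\alpha+1)\tau/\beta\}\le3q\alpha(1+\tau/\beta). \label{eq:DG}
\end{align}

If $x\ge1$, put $j=n-x\in[1,n-1]$. Then $\beta\ge j+1/2$, and (\ref{eq:R}) and (\ref{eq:DG}) give
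\begin{align*}
(n+1)R\le(j+1)\Big(1+\frac{\tau}{j+1/2}\Big)=j+1+\tau+\frac{\tau}{2j+1}.
\end{align*}
The last expression increases with $j$ and equals $n+1$ at $j=n-1$. Thus $R\le1$.

If $x=0$, put $t=a-1/2\ge0$ and $B=\beta+1/2\ge n+1$. Then $N=B+t$. Also $\tau\le1-1/(2B)$, that is, $\tau/\beta\le1/B$. Therefore
\begin{align*}
\frac{(a+1)\tau}{\beta}\le\frac{t}{B}+\frac{3}{2B}\le t+\frac{3/2+3t}{B+t}=a-\frac12+\frac{3a}{N}.
\end{align*}
The first inequality in (\ref{eq:DG}) now gives $DG\le3qa(1+1/N)$, and again $R\le1$.

For part (ii), let $\Lambda=nq/c=f_n(n-1)/f_n(n)$. By (\ref{eq:c1}) and $b\ge1/2$, we have $\Lambda\ge4(2b+1)^2\ge11b+10$. Since $m_n>0$, we have $H_n>c(\Lambda-b)$ and
\begin{align*}
1-D_{n-1}<m_{n-1}=\frac{c(b+1)D_{n-1}}{H_n}\le\frac{D_{n-1}}{10}.
\end{align*}
Hence $D_{n-1}^3>(10/11)^3>3/4$. Moreover,
\begin{align*}
N(\bar w_{n-1}-c)<H_n<q(n+a),\qquad N(1-\bar w_{n-1})=b-m_n+D_{n-1}/2<b+1/2.
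\end{align*}
The lower bound in (\ref{eq:T}), followed by (\ref{eq:eps}), yields
\begin{align*}
\Lambda\varepsilon_{n-1}^-\ge\frac{\Lambda cD_{n-1}^3}{3(2b+1)^2(n+a)}\ge\frac{c}{n+a}\ge\varepsilon_n,
\end{align*}
as required.
\end{pf}

\begin{pf}[Proof of Lemma \ref{lem:weight}]
We have to show that, for $0\le x\le n$ and $j=n-x$,
\begin{align}
\frac{\omega_{x+1}/H_{x+1}}{\omega_x/H_x}\le\frac{j+5}{j+1}. \label{eq:lr}
\end{align}
For $x=n$, we have $k_{n+1}=k_n$ and $\zeta_{n+1}/\zeta_n\le(1+\theta_n)/(1-\theta_n)=H_{n+1}/H_n$. Hence $\omega_{n+1}\le\omega_n$, which implies (\ref{eq:lr}).

Let $x<n$, and put $y_x=1+(q-c)\theta_x>0$. Since $\theta_{x-1}\ge\theta_x$, we have $\zeta_x\ge y_x$ and $\zeta_{x+1}-\zeta_x\le c(\theta_x-\theta_{x+1})$. Lemma \ref{lem:H}(iv) gives $1-\delta_x=q(1+\theta_x)/y_x$, and so
\begin{align*}
\frac{1-\delta_x}{1-\delta_{x+1}}=1+\frac{2c(\theta_x-\theta_{x+1})}{(1+\theta_{x+1})y_x}\ge1+\frac{c(\theta_x-\theta_{x+1})}{\zeta_x}\ge\frac{\zeta_{x+1}}{\zeta_x}.
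\end{align*}
Thus $(1-\delta_x)\zeta_x$ is nonincreasing on $0\le x\le n$. By (\ref{eq:k}), so is $(1-w_x)k_x/H_x^2$, because $(q-v)/\{(c+tv)(q-tv)\}$ decreases in $v\in(0,q)$ for each $t\in(0,1)$. The product of these two sequences is $(q/N)\beta_x\omega_x/H_x$. The left-hand side of (\ref{eq:lr}) is therefore at most
\begin{align*}
\frac{\beta_x}{\beta_{x+1}}\le1+\frac1{j-1/2}\le1+\frac4{j+1},
\end{align*}
where the last step uses $j\ge1$.
\end{pf}

\begin{pf}[Proof of Lemma \ref{lem:moment}]
Let $\psi(y)=(y-\nu c)g(y)$. Then $\psi(y+1)-\psi(y)\le2g(y)+1/2$. Indeed, equality holds if $y-\nu c\ge-1/2$, and otherwise $\psi(y)=0$ and $\psi(y+1)\le1/2$. Let $Y'\sim{\rm Bin}(\nu-1,c)$. Summation by parts gives
\begin{align*}
E[(Y-\nu c)^2g(Y)]=\nu cq\,E[\psi(Y'+1)-\psi(Y')]\le\nu cq\{2E[g(Y')]+1/2\}\le3\nu cq\,E[g(Y)],
\end{align*}
because $g$ is nondecreasing and $E[g(Y)]\ge1/2$. By the Cauchy--Schwarz inequality, $E[(Y-\nu c)g(Y)]\le\sqrt{3\nu cq}\,E[g(Y)]$.
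\end{pf}

\begin{pf}[Proof of Lemma \ref{lem:limit}]
Note that $nc\ge\sigma^2$, $nq\ge\sigma^2$ and
\begin{align}
\alpha_x=nc+\sigma z_x+a+c,\qquad \beta_x=nq-\sigma z_x+b-c,\qquad H_x-m_x=\sigma z_x+O(1). \label{eq:z}
\end{align}

For part (i), it suffices to consider sequences with $\sigma\to\infty$ and $z_x\to z$. The substitution $t=e^{-y/\sigma}$ gives $\sigma/H_x=\int_0^\infty e^{-V(y)}dy$, where
\begin{align*}
V(y)=\alpha_xy/\sigma+(N+1)\log(q+ce^{-y/\sigma}).
\end{align*}
Here $V(0)=0$, $V'(0)\to z$ and $e^{-y/\sigma}\le V''(y)\le\{(N+1)/n\}e^{y/\sigma}$. Thus $V(y)\to zy+y^2/2$ locally uniformly, and convexity supplies an integrable exponential majorant for $e^{-V}$. Hence $H_x/\sigma\to\eta(z)$, and likewise $H_{x+1}/\sigma\to\eta(z)$.

By (\ref{eq:z}), $m_x/\sigma\to\eta(z)-z$, while $c\beta_x/\sigma^2$ and $q\alpha_x/\sigma^2$ tend to $1$. Lemma \ref{lem:H}(ii), (\ref{eq:G}) and (\ref{eq:dtheta}) then give
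\begin{align*}
D_x\to\eta'(z),\qquad G_x/\sigma^2\to2,\qquad \sigma^2(\theta_{x-1}-\theta_x)\to\{1-\eta'(z)\}/2,\qquad \zeta_x\to1.
\end{align*}
Finally, $H_x/(Ncq)\to0$, so (\ref{eq:k}) gives $2N\sigma k_x/H_x\to\eta(z)$. Part (i) follows.

For part (ii), let $P$ stand for any bound of the form $C(1+|z_x|)^C$, and first let $x\le n$. If $\beta_x<nq/2$, then $\sigma z_x\ge nq/4$ by (\ref{eq:z}), and so $nq\le16z_x^2$. Since $\beta_x\ge b$, we have $nq/\beta_x\le P$ in all cases. Next,
\begin{align*}
m_xH_x=D_x(q\alpha_x-H_x)=D_x(c\beta_x-m_x)\le\min(q\alpha_x,c\beta_x)\le Ncq.
\end{align*}
Together with (\ref{eq:z}), this gives $H_x\le\sigma P$ and $m_x\le\sigma P$. Lemma \ref{lem:H}(iii), (\ref{eq:k}) and (\ref{eq:theta}) now yield
\begin{align*}
\frac{q}{1-w_x}\le P,\qquad \frac{Nk_x}{H_x}\le\frac{H_x}{2Nc(1-w_x)}\le\frac P\sigma,\qquad \theta_x\le\frac{m_x}{c\beta_x}\le\frac P\sigma.
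\end{align*}
By (\ref{eq:G}), $G_x\ge\sigma^2-1$. Thus (\ref{eq:dtheta}) gives $\theta_{x-1}-\theta_x\le3/\sigma^2$ and $\zeta_x\le3$. The bounds on $\omega_x$ and $\gamma_x$ for $x\le n$ follow. For $x<n$, (\ref{eq:eps}) gives $N|\varepsilon_x|\le P\theta_x/(Ncq)\le P/\sigma^3$.

The remaining terms satisfy $\omega_{n+1}\le2k_n/H_n$, $\gamma_{n+1}\le(b+1)k_n/H_n$ and $N\varepsilon_n\le1+b$. Since $z_{n+1}>z_n\ge\sigma/2$, any fixed power of $\sigma$ can be absorbed into $P$ for these terms, and part (ii) follows.
\end{pf}

\end{document}
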